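# Reversing Self-Training Nearly Maximizes the Likelihood Around an Accurate Diffusion Checkpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising training selects the weights with the smallest score error, and these need not generate the best samples. The usual remedy, maximum likelihood, requires real data and exact likelihoods. We show that near an accurate checkpoint it can be approximated with neither, by iterating Neon, which reverses a fine-tuning step taken on self-generated samples. Our results concern smooth networks that are stationary for the population likelihood-weighted denoising loss, are sampled with the SDE, and are self-trained with population gradients. Suppose that the score error is at most a small $\varepsilon$, in a sub-Gaussian sense, on a convex set of weights of diameter $\varepsilon$ around the checkpoint. Then iterated Neon comes within $O(\varepsilon^2)$ of the best $\sqrt{\mathrm{KL}}$ error in that set, while the checkpoint can miss it by order $\varepsilon$. For energy networks with dimension-free smoothness bounds, the same holds per coordinate in every dimension, provided that the Fokker–Planck residual and the KL error are small per coordinate. In the worst case, no method that sees the data only through the checkpoint achieves a better order. If the set contains a sufficiently well-identified exact generator, the iteration converges geometrically to the data distribution.

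## 1 Introduction

Fine-tuning a generative model on its own samples usually damages it. Alemohammad, Wang and Baraniuk (2025) found that the damage can be put to use. Their method, Neon, fine-tunes base weights $\theta_r$ on synthetic data to obtain $\theta_s$ and returns

$$\theta_{\rm Neon}=\theta_r-w(\theta_s-\theta_r),\qquad w>0.\tag{1}$$

This merge improves strong image generators without touching real data.

Two questions follow: **where does the information come from, and how far can the improvement go?** The original analysis measures progress by the training risk and attributes it to mode-seeking samplers. But if $\theta_r$ minimizes the training risk, no merge can lower that risk. The analysis also concerns a single small step, so it identifies no limit.

**Neon as maximum likelihood.** We answer both questions for accurate diffusion models. The denoising loss is the negative log-likelihood plus a variational gap. At a converged checkpoint, the gradients of these two terms cancel on real data. On the model's own samples the likelihood gradient has mean zero, so self-training measures the gradient of the gap alone. We prove that this gradient barely depends on whether the samples are real or synthetic. Self-training therefore reveals the real-data likelihood gradient, with its sign reversed. Repeating the measurement lets us nearly maximize the likelihood of data that we no longer have.

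**Contributions.** We use the likelihood-weighted loss, the SDE sampler, and a convex set $\Theta$ of weights around the checkpoint. This summary assumes a population-stationary checkpoint and exact self-training gradients with a suitable step size. The theorems also quantify errors in the checkpoint and the gradients.

[C1] We prove that the self-training gradient tracks the likelihood gradient (Theorem 2). This holds for any smooth network with small sub-Gaussian score error. For smooth energy networks it holds when the Fokker–Planck residual is small *per coordinate*, with no structural assumption on the data.

[C2] Under either hypothesis, and without assuming convexity, we prove that iterated Neon competes with the best generator in $\Theta$ (Theorem 4). When the size of $\Theta$ and the base error are of the same small order, the excess error is of the square of that order (Corollary 5). A sufficiently well-identified exact generator is recovered exactly.

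[C3] We prove that the remaining error is of optimal order among all methods that see the data only through the checkpoint (Theorem 6). We also show that the guarantee fails for the probability-flow ODE.

## 2 Background

**Notation and definitions.** The data law on $\mathbb R^d$ is $p$, the generated law is $q_\theta$, and $\gamma$ is the standard Gaussian density. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on data and weights. Sample quality is measured by
$$F(\theta):=\mathrm{KL}(p\,\|\,q_\theta),$$
and we assume $F(\theta_r)<\infty$. Minimizing $F$ is maximum likelihood with unlimited real data.

**Diffusion models.** We noise $x$ along $Y_t=tx+\beta_t$, where $\beta$ is a standard Brownian bridge on $[0,1]$. Thus $Y_t/t$ is $x$ plus Gaussian noise of variance $(1-t)/t$. The network is a drift $b_\theta(y,t)$, and $y+(1-t)b_\theta$ is its denoiser. The sampler solves
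$$dY_t=b_\theta(Y_t,t)\,dt+dB_t,\qquad Y_0=0,$$
which we assume has a unique weak solution, and outputs $Y_1\sim q_\theta$.

The likelihood-weighted denoising loss, or negative ELBO, is the following average over the bridge (Song et al., 2021; Huang et al., 2021):

$$\ell_\theta(x)=-\log\gamma(x)+\mathbb E\Big[\tfrac12\int_0^1|b_\theta|^2dt-\int_0^1b_\theta\cdot dY\ \Big|\ Y_1=x\Big].\tag{2}$$

The variational gap is $\Gamma_\theta:=\ell_\theta+\log q_\theta\ge0$.

If $\mathrm{KL}(p\|\gamma)<\infty$, the law $\mathbb P$ of the noised data solves the sampler's SDE with a drift $b^*$ (Föllmer, 1985). We call $b_\theta-b^*$ the score error. The training risk $\mathbb E_p\ell_\theta$ equals $\frac12\mathbb E_{\mathbb P}\int|b_\theta-b^*|^2dt$ plus a constant.

**Self-training and its reversal.** Degradation under self-training was documented by Alemohammad et al. (2024a) and Shumailov et al. (2024). SIMS (Alemohammad et al., 2024b) and autoguidance (Karras et al., 2024) extrapolate away from a worse model during sampling. Batsell et al. (2026) modify the synthetic outputs to strengthen Neon's signal. Goyal and Yadav (2026) show that, for likelihood training on tempered samples, this signal is a Rényi-entropy gradient. The mechanism studied here is different, since it operates with an undistorted sampler.

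**Related work on score error and likelihood.** Standard guarantees bound the sample error by the score error (Song et al., 2021). Dupuis et al. (2026) tighten these bounds, and Khelifa et al. (2026) identify the part of the score error that is visible in the samples. These works evaluate a given network. We change its weights and compete with the best nearby *sample* error.

A real gradient minus a synthetic gradient is the update of contrastive divergence (Hinton, 2002). DDO (Zheng et al., 2025) uses a related update for diffusion models, with real data and with the ELBO in place of the likelihood.

The closest statistical ancestors of our iteration are indirect inference (Gouriéroux et al., 1993; Gallant and Tauchen, 1996) and the iterative bootstrap (Kuk, 1995). They seek parameters whose simulated data reproduce an auxiliary estimate. They are consistent for identified, correctly specified models, and efficient when the auxiliary score spans the true score. We show that the denoising loss is automatically a good auxiliary criterion, and we prove a dimension-free guarantee that allows misspecification. Our optimization step uses standard ideas for inexact first-order methods (Nesterov, 2013; Devolder et al., 2014).

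## 3 Iterated Neon

Each round samples from the newest model but fine-tunes the *original* checkpoint.

> **Algorithm 1: Iterated Neon**
>
> **Require:** base weights $\theta_r$, a compact convex set $\Theta\ni\theta_r$, a number of rounds $k$.
>
> Set $\theta_0=\theta_r$. For $j=0,\dots,k-1$:
> 1. Draw a synthetic set $\mathcal S_j$ from $q_{\theta_j}$.
> 2. Set $\theta_s^{j}\leftarrow\mathrm{FineTune}(\theta_r,\mathcal S_j)$.
> 3. Set $\theta_{j+1}\leftarrow\mathrm{Proj}_\Theta\big(\theta_j-\tfrac12(\theta_s^{j}-\theta_r)\big)$.
>
> **Return** $\theta_k$.

Apart from the projection, the first round is (1) with $w=\frac12$. If $\Theta$ is a ball centered at $\theta_r$, the output is a single merge $\theta_r-\sum_jw_j(\theta_s^j-\theta_r)$ with all $w_j\ge0$.

### 3.1 Why Iterated Neon Works

**Intuition via a toy study.** Let $p=\mathcal N(\mu,I)$ and $b_\theta=v(t)\theta$, where $\int v^2=1$ and $\int v=\sqrt\lambda$ for some $\lambda\in(0,1)$. Then
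$$q_\theta=\mathcal N(\sqrt\lambda\,\theta,I),\qquad \ell_\theta(x)=-\log\gamma(x)+\tfrac12\|\theta\|^2-\sqrt\lambda\langle\theta,x\rangle.$$
The architecture can generate $p$ exactly. Yet training on infinite data gives $\theta_r=\sqrt\lambda\mu$, which generates the wrong mean $\lambda\mu$.

Fine-tuning on $q_\theta$ gives $\theta_s=\lambda\theta$. The update $\theta\mapsto\theta-w(\theta_s-\theta_r)$ therefore multiplies the error in the mean by $1-w\lambda$. For $0<w<2$, the iterates converge to the exact generator. The training risk rises along the way, and the sampler is not mode-seeking.

**Set-up.** Define
$$\psi(x):=\nabla_\theta\ell_\theta(x)\big|_{\theta_r},\qquad r_d:=\mathbb E_p\psi,\qquad r(\theta):=\mathbb E_{q_\theta}\psi.$$
We assume that these means exist and that (2) may be differentiated under the expectation.

As in the original analysis, a short fine-tuning run is modeled as a preconditioned gradient step. We absorb the step size and preconditioner into the coordinates, so an exact step on $q_\theta$ gives $\theta_r-r(\theta)$. Throughout, $\theta,\theta'$ range over $\Theta$ and $\Delta:=\theta'-\theta$.

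**(A1) Fine-tuning error.** The displacements $g_j:=\theta_r-\theta_s^j$ satisfy $\|g_j-(r(\theta_j)-r_d)\|\le\delta$.

**(A2) Step size.** $\mathrm{KL}(q_\theta\|q_{\theta'})\le\frac12\|\Delta\|^2$.

A stationary checkpoint ($r_d=0$) and exact steps give $\delta=0$. By Girsanov's theorem, (A2) holds if $\mathbb E\int|b_{\theta'}-b_\theta|^2dt\le\|\Delta\|^2$ along the sampler for $\theta$. This is the usual bound of the step size by the inverse curvature.

The third condition compares the exact change in log-likelihood with the change predicted by the base loss. Put
$$h_{\theta,\theta'}(x):=\log\frac{q_{\theta'}(x)}{q_\theta(x)}+\langle\psi(x),\Delta\rangle.$$

**(A3) Tracking at level $\kappa$.** The function $h_{\theta,\theta'}$ is integrable under $p$ and $q_\theta$, and
$$\big|(\mathbb E_p-\mathbb E_{q_\theta})h_{\theta,\theta'}\big|\le\kappa\,\|\Delta\|\sqrt{2F(\theta)}.$$

**Lemma 1 (Self-training measures the likelihood gradient).** *Under (A3),*
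$$\Big|F(\theta')-F(\theta)+\langle r(\theta)-r_d,\Delta\rangle-\mathrm{KL}(q_\theta\|q_{\theta'})\Big|\le\kappa\|\Delta\|\sqrt{2F(\theta)}.$$

Together with (A2), this says that $F$ behaves like a smooth convex function with gradient $r_d-r(\theta)$. The error shrinks as the generator improves.

**Diffusion models track the likelihood.** We prove (A3) in two regimes. In both, $K\ge1$ is a smoothness constant.

The first regime allows any architecture. For a vector field $f$, define the sub-Gaussian norm
$$\|f\|_{\rm sg}:=\inf\Big\{a>0:\ \mathbb E_{\mathbb P}\exp\Big(a^{-2}\int_0^1|f(Y_t,t)|^2dt\Big)\le2\Big\}.$$
Let $\dot b_\Delta$ be the derivative of $b_\theta$ at $\theta_r$ in the direction $\Delta$.

**(G) General networks.** We have $\mathrm{KL}(p\|\gamma)<\infty$ and, for some $\varepsilon\le1/35$,
$$\|b_\theta-b^*\|_{\rm sg}\le\varepsilon,\qquad\|b_{\theta'}-b_\theta\|_{\rm sg}\le K\|\Delta\|,\qquad\|b_{\theta'}-b_\theta-\dot b_\Delta\|_{\rm sg}\le K\varepsilon\|\Delta\|.$$

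For a network with two bounded derivatives in $\theta$, these inequalities hold with $\varepsilon$ of the order of $\|b_{\theta_r}-b^*\|_{\rm sg}+\operatorname{diam}\Theta$.

In high dimension the total score error is typically large, so the second regime asks only for accuracy per coordinate. Let $b_\theta=\nabla U_\theta$ for a smooth potential $U_\theta(y,t)$. Its Fokker–Planck residual (cf. Lai et al., 2023) is
$$R_\theta:=\partial_tU_\theta+\tfrac12\operatorname{tr}\nabla^2U_\theta+\tfrac12|\nabla U_\theta|^2.$$
This residual is constant in $y$ whenever $b_\theta$ is the exact drift of some distribution. Write
$$[f]:=\sup_{y,t}\max\big\{|\nabla f|/\sqrt d,\ \|\nabla^2f\|_{\rm op}\big\}.$$

**(E) Energy networks.** For some $\eta\le1$,
$$\|\nabla^2U_\theta\|_{\rm op}\le L,\qquad[R_\theta]\le\eta,\qquad[R_{\theta'}-R_\theta]\le K\|\Delta\|/\sqrt d,$$
and the Taylor remainder $\ell_{\theta'}-\ell_\theta-\langle\psi,\Delta\rangle$ is $K\eta\|\Delta\|$-Lipschitz in $x$.

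Condition (E) does not involve the data. Appendix A.6 verifies these inequalities and (A2) for smooth nonlinear convolutional potentials. There $K$ and $L$ are independent of $d$, and $\eta=[R_{\theta_r}]+\operatorname{diam}\Theta/\sqrt d$.

**Theorem 2 (Tracking).** *Under (G), condition (A3) holds with $\kappa=C_0K\varepsilon$, where $C_0$ is an absolute constant. Under (E), it holds with $\kappa=2Ke^L\eta$ for every $p$ with $F(\theta_r)<\infty$.*

See Appendices A.4 and A.5 for the proof.

**One merge.** Lemma 1 accounts for both the degradation and the success of its reversal.

**Theorem 3 (One merge).** *Assume (A1)–(A3). Let $\theta_s=\theta_s^0$, $g=\theta_r-\theta_s$ and $\zeta=\kappa\sqrt{2F(\theta_r)}+\delta$. If $\theta_s$ and $\theta_{\rm Neon}$ lie in $\Theta$, then*
$$F(\theta_s)\ge F(\theta_r)+\|g\|\big(\|g\|-\zeta\big),$$
$$F(\theta_{\rm Neon})\le F(\theta_r)-w\|g\|\big((1-\tfrac w2)\|g\|-\zeta\big).$$
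*Moreover, $F(\theta)\ge F(\theta_r)-(\|g\|+\zeta)\|\theta-\theta_r\|$ for every $\theta\in\Theta$.*

So if $\|g\|>\zeta$, self-training hurts and Neon helps for $0<w<2(1-\zeta/\|g\|)$. If $\|g\|\le\zeta$, no weights in $\Theta$ improve $F$ by more than $2\zeta$ per unit distance.

**The limit of many merges.** Let $\theta^*$ minimize $F$ over $\Theta$ and put $F^*=F(\theta^*)$. This is what one could achieve in $\Theta$ with unlimited real data, exact likelihoods and global optimization.

**Theorem 4 (Iterated Neon nearly maximizes the likelihood).** *Assume (A1)–(A3).*

*(a) Let $\rho\ge\max\{\operatorname{diam}\Theta,\sqrt{F(\theta_r)}\}$. If $\kappa\le1/16$ and $\delta\le\rho/50$, then for every $k\ge1$,*
$$F(\theta_k)-F^*\le\max\Big\{\frac{10\rho^2}{k+10},\ \ 12\kappa\rho\sqrt{F^*}+34\kappa^2\rho^2+9\rho\delta\Big\}.$$
*In particular, when $\delta=0$,*
$$\boxed{\ \sqrt{\mathrm{KL}(p\|q_{\theta_k})}\ \le\ \min_{\theta\in\Theta}\sqrt{\mathrm{KL}(p\|q_\theta)}+\rho\max\big\{6\kappa,\sqrt{10/k}\big\}.\ }$$

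*(b) Suppose instead that $F(\theta)-F^*\ge\frac\lambda2\|\theta-\theta^*\|^2$ on $\Theta$, with $0<\lambda\le1$ and $160\kappa^2\le\lambda$. Then*
$$F(\theta_k)\le\Big(1+\frac{160\kappa^2}{\lambda}\Big)F^*+e^{-\lambda k/64}F(\theta_r)+\frac{80\delta^2}{\lambda}.$$
*If also $p=q_{\theta^*}$ and $\delta=0$, then $\mathrm{KL}(p\|q_{\theta_k})\to0$ geometrically.*

See Appendix A.3 for the proof. Part (a) needs no identifiability or conditioning. Part (b) applies even when no weights represent the true score.

**Corollary 5 (The excess error is squared).** *Assume (A1) with $\delta=0$, and (A2).*

*(a) Assume (G), with $\operatorname{diam}\Theta\le\varepsilon$ and $C_0K\varepsilon\le1/16$. For $k\ge\varepsilon^{-2}$ and an absolute constant $C$,*
$$\sqrt{F(\theta_k)}\le\sqrt{F^*}+CK\varepsilon^2.$$

*(b) Assume (E), with $\operatorname{diam}\Theta\le\eta\sqrt d$, $F(\theta_r)\le\eta^2d$ and $Ke^L\eta\le1/32$. For $k\ge\eta^{-2}$,*
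$$\sqrt{F(\theta_k)/d}\le\sqrt{F^*/d}+12Ke^L\eta^2.$$

The toy study with $\lambda=\frac12$ and smooth $v$ shows that the base model can miss these minima by order $\varepsilon$ and $\eta$, respectively. In (b), the number of rounds does not depend on $d$, and the total KL error of the base model may be arbitrarily large.

### 3.2 Limits of Improvement Without Real Data

**The remaining error is necessary.** The term $\kappa\rho$ in Theorem 4 reflects information that the checkpoint may not contain.

**Theorem 6 (Matching lower bound).** *Let $0<\kappa\le1$, $\rho>0$ and $d\ge\kappa^2\rho^2$. There are a diffusion architecture, a set $\Theta$ of diameter $\rho$ and a finite family of data laws with the following properties.*

1. *All these laws have the same unique minimizer $\theta_r$ of the training risk.*
2. *Each satisfies (A2), (A3) at level $\kappa$, $F(\theta_r)\le\rho^2$ and $F^*=0$.*
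3. *For every probability law $\hat q$, some $p$ in the family has $\sqrt{\mathrm{KL}(p\|\hat q)}\ge\kappa\rho/17$.*

The bound applies to methods with unlimited computation and arbitrary output architecture. The same construction shows that the orders $\varepsilon^2$ and $\eta^2$ in Corollary 5 are optimal. See Appendix A.7.

**When Neon fails.** The pairing of the loss with the SDE sampler matters. With the probability-flow ODE, there is a one-parameter architecture for Gaussian data on which every $w>0$ increases $F$, however small the score error (Appendix A.8). Many of the original Neon experiments use ODE samplers or other loss weightings. Our theorems do not cover those experiments, and an extension to ODE samplers needs further assumptions.

**Finite $|\mathcal S|$ effects.** If each displacement is within $\delta'$ of $r(\theta_j)$, then (A1) holds with $\delta=\delta'+\|r_d\|$. Thus $\delta$ covers finite synthetic sets and longer fine-tuning runs. It also covers checkpoints that are not population-stationary, for instance because the real data set was finite. In Theorem 4 these errors do not accumulate over rounds.

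## 4 Conclusions

An accurate, converged diffusion checkpoint can contain more information about its data than its samples display. Denoising training gives up likelihood in order to keep the variational gap small, and self-training measures what was given up. Under (G) or (E), reversing it repeatedly recovers the best nearby generator, up to an error that no checkpoint-only method can avoid in the worst case.

We have not tested Algorithm 1 on images. The theory suggests comparing it with likelihood fine-tuning on real data, using the SDE sampler for both. It remains open to extend the per-coordinate guarantee to non-gradient networks and to find natural conditions under which it holds for ODE samplers.

## A Proofs and Detailed Explanations

### A.1 Standard facts

Besides Itô's formula and Girsanov's theorem, we use the following.

**(F1)** The Hellinger distance satisfies $H^2(p,q):=\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

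**(F2)** For $1\le n<\infty$, the $L^n(\mathbb P)$ norms of $(\int|f|^2dt)^{1/2}$ and $\int f\cdot dB$ are at most $C_n\|f\|_{\rm sg}$. The first bound follows from the definition. The second then follows from the Burkholder–Davis–Gundy inequality.

**(F3)** If a functional $G$ of Brownian motion is $\sigma$-Lipschitz along Cameron–Martin shifts, then $\mathbb Ee^{s(G-\mathbb EG)}\le e^{s^2\sigma^2/2}$ for all real $s$. This is Gaussian concentration (see Ledoux, 2001).

**(F4)** If $\mathbb E_qe^{s(h-\mathbb E_qh)}\le e^{s^2\sigma^2/2}$ for all real $s$, then $|(\mathbb E_p-\mathbb E_q)h|\le\sigma\sqrt{2\mathrm{KL}(p\|q)}$. This follows from the Donsker–Varadhan inequality by optimizing over $s$.

### A.2 The likelihood identity and one merge

*Proof of Lemma 1.* The function $\log(q_{\theta'}/q_\theta)=h_{\theta,\theta'}-\langle\psi,\Delta\rangle$ is integrable under $p$ and $q_\theta$. Taking $\theta=\theta_r$ shows that $F$ is finite on $\Theta$. Adding and subtracting the mean under $q_\theta$ gives
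$$\begin{aligned}F(\theta')-F(\theta)&=\mathrm{KL}(q_\theta\|q_{\theta'})-(\mathbb E_p-\mathbb E_{q_\theta})\log\frac{q_{\theta'}}{q_\theta}\\&=\mathrm{KL}(q_\theta\|q_{\theta'})-\langle r(\theta)-r_d,\Delta\rangle-(\mathbb E_p-\mathbb E_{q_\theta})h_{\theta,\theta'}.\end{aligned}$$
Now apply (A3). ∎

With (A2), the lemma shows that $F$ is continuous on $\Theta$, so $\theta^*$ exists. Put $\zeta_j:=\kappa\sqrt{2F(\theta_j)}+\delta$. By (A1) and (A2), whenever $\theta_j+u\in\Theta$,

$$-\zeta_j\|u\|\ \le\ F(\theta_j+u)-F(\theta_j)+\langle g_j,u\rangle\ \le\ \tfrac12\|u\|^2+\zeta_j\|u\|.\tag{3}$$

*Proof of Theorem 3.* Use (3) with $j=0$. Take $u=-g$ in the lower bound, $u=wg$ in the upper bound, and $u=\theta-\theta_r$ in the lower bound. ∎

### A.3 Convergence of iterated Neon

*Proof of Theorem 4.* Let $s_j=F(\theta_j)-F^*$ and $D_j=\|\theta_j-\theta^*\|$. The step $u_j=\theta_{j+1}-\theta_j$ minimizes
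$$m(u):=\|u\|^2-\langle g_j,u\rangle$$
subject to $\theta_j+u\in\Theta$. The upper bound in (3) gives
$$s_{j+1}\le s_j+m(u_j)-\tfrac12\|u_j\|^2+\zeta_j\|u_j\|\le s_j+m(u_j)+\tfrac12\zeta_j^2.$$
The lower bound gives $\langle g_j,\theta^*-\theta_j\rangle\ge s_j-\zeta_jD_j$. Comparing $u_j$ with the feasible step $\tau(\theta^*-\theta_j)$, we obtain

$$s_{j+1}\le(1-\tau)s_j+\tau\zeta_jD_j+\tau^2D_j^2+\tfrac12\zeta_j^2\qquad\text{for all }\tau\in[0,1].\tag{4}$$

*Part (a).* Inequality (4) is homogeneous, so we may take $\rho=1$. Then $D_j$, $s_0$ and $F^*$ are at most $1$. Define
$$a:=8\kappa\sqrt{2F^*}+8\delta+32\kappa^2.$$
The hypotheses on $\kappa$ and $\delta$ give $a\le1$. Since $\kappa\sqrt{2s_j}\le4\kappa^2+s_j/8$, we have

$$\zeta_j\le(a+s_j)/8.\tag{5}$$

We prove by induction that
$$s_j\le\max\Big\{\frac{10}{j+10},\ \frac{33}{32}a\Big\}.$$
This holds for $j=0$. For the inductive step there are two cases.

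If $s_j<4\zeta_j$, then (5) gives $s_j<a$ and $\zeta_j<a/4$. Taking $\tau=0$ in (4) yields $s_{j+1}\le a+a^2/32\le33a/32$.

If $s_j\ge4\zeta_j$, take $\tau=3s_j/8$, which is at most $1$ by the induction hypothesis. Then
$$s_{j+1}\le s_j-\tfrac9{32}s_j^2+\tfrac9{64}s_j^2+\tfrac1{32}s_j^2\le s_j-\tfrac1{10}s_j^2.$$
The map $s\mapsto s-s^2/10$ is increasing on $[0,5]$ and never exceeds $s$. It sends $10/(j+10)$ to at most $10/(j+11)$. This completes the induction.

Substituting the value of $a$ and restoring $\rho$ gives the first bound. The boxed bound follows because $F^*+12\kappa\rho\sqrt{F^*}+34\kappa^2\rho^2\le(\sqrt{F^*}+6\kappa\rho)^2$.

*Part (b).* Now $D_j^2\le2s_j/\lambda$, so $\zeta_jD_j\le s_j/2+\zeta_j^2/\lambda$. Taking $\tau=\lambda/8$ in (4) gives
$$s_{j+1}\le(1-\lambda/32)s_j+\tfrac58\zeta_j^2.$$
Since $\zeta_j^2\le4\kappa^2(s_j+F^*)+2\delta^2$ and $\frac52\kappa^2\le\lambda/64$,
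$$s_{j+1}\le(1-\lambda/64)s_j+\tfrac52\kappa^2F^*+\tfrac54\delta^2.$$
Summing the geometric series proves the claim. ∎

*Proof of Corollary 5.* Under (G), Girsanov's theorem, data processing and Jensen's inequality give
$$F(\theta_r)\le\tfrac12\mathbb E_{\mathbb P}\int|b_{\theta_r}-b^*|^2dt\le\varepsilon^2.$$
Apply Theorems 2 and 4(a), with $\rho=\varepsilon$ in case (a) and $\rho=\eta\sqrt d$ in case (b). ∎

### A.4 Tracking for general networks

*Proof of Theorem 2 under (G).* Expectations and $L^n$ norms are under $\mathbb P$, where $dY=b^*dt+dB$. The letter $C$ denotes absolute constants. Put $X=Y_1$ and $e_\theta=b_\theta-b^*$, and define
$$Z_\theta=\exp\Big(\int e_\theta\cdot dB-\tfrac12\int|e_\theta|^2dt\Big),\qquad z_\theta=\mathbb E[Z_\theta\mid X].$$
Novikov's condition holds, so $Z_\theta\mathbb P$ is the law of the sampler and $z_\theta=(q_\theta/p)(X)$.

*Moments of the density.* Let $|n|\le24$. The Cauchy–Schwarz inequality and the supermartingale property of stochastic exponentials give
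$$\mathbb EZ_\theta^n\le\Big(\mathbb E\exp\Big((2n^2-n)\int|e_\theta|^2dt\Big)\Big)^{1/2}\le\sqrt2,$$
because $2n^2-n\le35^2\le\varepsilon^{-2}$. By (F2), $\|\log Z_\theta\|_{24}\le C\varepsilon$. Using $|Z-1|\le|\log Z|(1+Z)$ and the conditional Jensen inequality, we get

$$\|Z_\theta-z_\theta\|_{12}\le2\|Z_\theta-1\|_{12}\le C\varepsilon,\qquad\|z_\theta^{-1}\|_{12}\le\|Z_\theta^{-1}\|_{12}\le C.\tag{6}$$

*The likelihood change is close to the ELBO change.* Let
$$\Lambda:=\log\frac{Z_{\theta'}}{Z_\theta}=\int(b_{\theta'}-b_\theta)\cdot dB-\tfrac12\int(e_\theta+e_{\theta'})\cdot(b_{\theta'}-b_\theta)\,dt.$$
By (F2), $\|\Lambda\|_{12}\le CK\|\Delta\|$. Apply Jensen's inequality under each sampler's conditional law given $X$:
$$\frac{\mathbb E[Z_\theta\Lambda\mid X]}{z_\theta}\ \le\ \log\frac{z_{\theta'}}{z_\theta}\ \le\ \frac{\mathbb E[Z_{\theta'}\Lambda\mid X]}{z_{\theta'}}.$$
For $\vartheta\in\{\theta,\theta'\}$, the corresponding endpoint differs from $\mathbb E[\Lambda\mid X]$ by $z_\vartheta^{-1}\mathbb E[(Z_\vartheta-z_\vartheta)\Lambda\mid X]$. Hölder's inequality and (6) therefore give

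$$\big\|\log(z_{\theta'}/z_\theta)-\mathbb E[\Lambda\mid X]\big\|_4\le CK\varepsilon\|\Delta\|.\tag{7}$$

*The ELBO change is close to its linearization.* Differentiating (2) gives $\langle\psi(X),\Delta\rangle=-\mathbb E[M\mid X]$, where
$$M=\int\dot b_\Delta\cdot dB-\int e_{\theta_r}\cdot\dot b_\Delta\,dt.$$
The stochastic integral in $\Lambda-M$ has integrand $b_{\theta'}-b_\theta-\dot b_\Delta$. Each time integral pairs a field of sub-Gaussian norm at most $\varepsilon$ with one of norm at most $2K\|\Delta\|$. Hence (F2) gives $\|\Lambda-M\|_4\le CK\varepsilon\|\Delta\|$. Together with (7), this yields
$$\|h\|_4\le CK\varepsilon\|\Delta\|,\qquad h:=h_{\theta,\theta'}(X).$$

*Changing the data distribution.* We have $\mathbb E_{q_\theta}h^2\le\|Z_\theta\|_2\|h\|_4^2$. Factor $p-q_\theta=(\sqrt p-\sqrt{q_\theta})(\sqrt p+\sqrt{q_\theta})$ and use Cauchy–Schwarz and (F1):
$$|(\mathbb E_p-\mathbb E_{q_\theta})h|\le\sqrt{F(\theta)}\,\big(\|h\|_{L^2(p)}+\|h\|_{L^2(q_\theta)}\big)\le CK\varepsilon\|\Delta\|\sqrt{F(\theta)}.\qquad∎$$

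### A.5 Tracking for energy networks in any dimension

We first record a standard comparison.

**Lemma A.1.** *Let $\nu\propto e^{-\Phi}$ and $\tilde\nu\propto e^{-\tilde\Phi}$ be laws on a Euclidean space. Suppose that both potentials are $8$-strongly convex with Lipschitz gradients, and that $|\nabla\Phi-\nabla\tilde\Phi|\le a$ everywhere. Then $|(\mathbb E_\nu-\mathbb E_{\tilde\nu})f|\le a\operatorname{Lip}(f)/8$.*

*Proof.* Run the two stationary Langevin diffusions with the same Brownian motion. Their distance $D$ satisfies $\dot D\le-8D+a$ almost everywhere. Take expectations and let time tend to infinity. ∎

*Proof of Theorem 2 under (E).*

*A formula for the gap.* The drift is Lipschitz, so Girsanov's theorem applies. By Itô's formula, the sampler's density with respect to Wiener measure is
$$\exp\big(U_\theta(Y_1,1)-U_\theta(0,0)+V_\theta(Y)\big),\qquad V_\theta(y):=-\int_0^1R_\theta(y_t,t)\,dt.$$
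Let $\iota x$ denote the path $t\mapsto tx$. Conditioning on $Y_1=x$ gives

$$\begin{aligned}\log q_\theta(x)&=\log\gamma(x)+U_\theta(x,1)-U_\theta(0,0)+\log\mathbb Ee^{V_\theta(\iota x+\beta)},\\-\ell_\theta(x)&=\log\gamma(x)+U_\theta(x,1)-U_\theta(0,0)+\mathbb EV_\theta(\iota x+\beta).\end{aligned}\tag{8}$$

Thus $\Gamma_\theta(x)=\log\mathbb Ee^{V_\theta(\iota x+\beta)}-\mathbb EV_\theta(\iota x+\beta)$.

*The change in the gap depends only weakly on $x$.* We show that

$$\operatorname{Lip}(\Gamma_{\theta'}-\Gamma_\theta)\le K\eta\|\Delta\|/4.\tag{9}$$

Work in $\mathcal H=L^2([0,1];\mathbb R^d)$, where $\|\iota x\|_{\mathcal H}\le|x|$. Put $W=V_{\theta'}-V_\theta$ and $V^\tau=V_\theta+\tau W$ for $\tau\in[0,1]$. Condition (E) gives two bounds:

- The gradient of $V^\tau$ has norm at most $\eta\sqrt d$ and is $\eta$-Lipschitz.
- The gradient of $W$ has norm at most $K\|\Delta\|$ and is $(K\|\Delta\|/\sqrt d)$-Lipschitz.

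Expand $\beta_t=\sum_{n\ge1}\xi_n\sqrt2\sin(n\pi t)$ with independent $\xi_n\sim\mathcal N(0,(n\pi)^{-2}I)$. It suffices to prove (9) for each finite truncation of this series. Indeed, the truncations converge in $\mathcal H$, have norm at most $\|\beta\|_{\mathcal H}$, and $V^\tau$ is Lipschitz. The truncated gaps therefore converge pointwise by dominated convergence.

Let $\nu$ be the law of a truncation. Its potential is $\pi^2$-strongly convex in the norm of $\mathcal H$. Define
$$\nu_{\tau,x}(d\beta)\propto e^{V^\tau(\iota x+\beta)}\,\nu(d\beta).$$
Its potential is $8$-strongly convex, since $\pi^2-\eta\ge8$. Differentiating in $\tau$ gives
$$\Gamma_{\theta'}(x)-\Gamma_\theta(x)=\int_0^1\varphi_\tau(x)\,d\tau,\qquad\varphi_\tau(x):=(\mathbb E_{\nu_{\tau,x}}-\mathbb E_\nu)W_x,$$
where $W_x(\beta)=W(\iota x+\beta)$. For two points $x,x'$,
$$\varphi_\tau(x)-\varphi_\tau(x')=(\mathbb E_{\nu_{\tau,x}}-\mathbb E_{\nu_{\tau,x'}})W_x+(\mathbb E_{\nu_{\tau,x'}}-\mathbb E_\nu)(W_x-W_{x'}).$$

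Apply Lemma A.1 to each term. In the first, $a=\eta|x-x'|$ and the test function is $K\|\Delta\|$-Lipschitz. In the second, $a=\eta\sqrt d$ and the test function is $(K\|\Delta\||x-x'|/\sqrt d)$-Lipschitz, so the dimension cancels. Each term is at most $K\eta\|\Delta\||x-x'|/8$ in absolute value. This proves (9).

*Concentration under the sampler.* Since
$$h_{\theta,\theta'}=(\Gamma_{\theta'}-\Gamma_\theta)-\big(\ell_{\theta'}-\ell_\theta-\langle\psi,\Delta\rangle\big),$$
(9) and (E) show that $h_{\theta,\theta'}$ is $2K\eta\|\Delta\|$-Lipschitz.

By Grönwall's inequality, shifting the sampler's Brownian motion by a Cameron–Martin path $\chi$ moves $Y_1$ by at most $e^L\sup_t|\chi_t|\le e^L(\int|\dot\chi|^2dt)^{1/2}$. So (F3) applies to $h_{\theta,\theta'}(Y_1)$ with $\sigma=2Ke^L\eta\|\Delta\|$.

The same concentration and $F(\theta_r)<\infty$ show that $p$ has a finite first moment, so $h_{\theta,\theta'}$ is integrable under $p$. Now (F4) gives (A3). ∎

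### A.6 Convolutional potentials satisfy (E)

Let $U(y,t)=\sum_{i=1}^df_\omega(y_{N(i)},t)$ with shared weights $\omega$. Suppose that each window $N(i)$ has $n_0$ coordinates and each coordinate lies in at most $n_0$ windows. Suppose also that all derivatives of $f$ in $(\omega,y,t)$ of orders one to five are bounded in operator norm. Below, $C\ge1$ depends only on $n_0$ and these bounds.

Both $U$ and $R$ are sums of terms that each involve boundedly many coordinates, with each coordinate used boundedly often. For such a sum, $[\,\cdot\,]$ is at most a constant times the largest first or second derivative of a summand. Hence
$$\|\nabla^2U\|_{\rm op}\le C,\qquad[R_{\omega'}-R_\omega]\le C\|\omega'-\omega\|,\qquad|b_{\omega'}-b_\omega|\le C\sqrt d\,\|\omega'-\omega\|.$$

By (8), each coordinate of $\nabla_x\ell$ has bounded second derivatives in $\omega$. On a convex set of diameter $D$ in $\omega$ that contains the base weights, the Taylor remainder in (E) is therefore $C\sqrt d\,D\|\omega'-\omega\|$-Lipschitz.

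Choose coordinates $\theta=C\sqrt d\,\omega$, which amounts to a constant step size on the per-coordinate loss. Then (A2) holds, and the inequalities in (E) hold with
$$K=1,\qquad L=C,\qquad\eta=[R_{\theta_r}]+\operatorname{diam}\Theta/\sqrt d.$$

### A.7 The lower bound

*Proof of Theorem 6.* Put $\rho_1=\rho/\sqrt d$ and $a=\kappa\rho_1/4$, so that $a\le1/4$. Let $\Theta=[-\rho_1/2,\rho_1/2]^d$, and define
$$b_\theta(y,t)=\sqrt2\cos(\pi t)\,\theta+m(\theta),\qquad m(\theta)_i=\kappa\theta_i^2/\rho_1.$$
Then $q_\theta=\mathcal N(m(\theta),I)$ and
$$\ell_\theta(x)=-\log\gamma(x)+\tfrac12\|\theta\|^2+\tfrac12|m(\theta)|^2-\langle m(\theta),x\rangle.$$
The data laws are $p_\mu=\mathcal N(\mu,I)$ for $\mu\in\{0,a\}^d$.

*The checkpoints coincide.* Since $\langle m(\theta),\mu\rangle\le\kappa^2\|\theta\|^2/4$, every training risk has the unique minimizer $\theta_r=0$. Also $\psi=0$.

*The hypotheses hold.* On $\Theta$ we have $|m(\theta')-m(\theta)|\le\kappa\|\Delta\|$, which gives (A2). It also gives (A3), because
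$$|(\mathbb E_{p_\mu}-\mathbb E_{q_\theta})h_{\theta,\theta'}|=|\langle m(\theta')-m(\theta),\mu-m(\theta)\rangle|\le\kappa\|\Delta\|\sqrt{2F(\theta)}.$$
Choosing $\theta_i\in\{0,\rho_1/2\}$ realizes each $\mu$, so $F^*=0$. Finally, $F(0)\le da^2/2\le\rho^2$.

*No single output fits all the laws.* Let $\bar p$ be the average of the $p_\mu$. It is the $d$-fold product of $\bar\nu=\frac12(\nu_0+\nu_a)$, where $\nu_c=\mathcal N(c,1)$. For every $\hat q$,
$$\operatorname{avg}_\mu\mathrm{KL}(p_\mu\|\hat q)\ge\operatorname{avg}_\mu\mathrm{KL}(p_\mu\|\bar p)=\frac d2\big(\mathrm{KL}(\nu_0\|\bar\nu)+\mathrm{KL}(\nu_a\|\bar\nu)\big).$$
By (F1) and the triangle inequality for $H$, the right side is at least
$$\frac d4H^2(\nu_0,\nu_a)=\frac d2\big(1-e^{-a^2/8}\big)\ge\frac{da^2}{17}=\frac{\kappa^2\rho^2}{272}\ge\Big(\frac{\kappa\rho}{17}\Big)^2.\qquad∎$$

**Sharpness of Corollary 5.** With $d=1$ and $\kappa=\rho=\varepsilon\le1/35$, this family satisfies (G) with $K=2$. The lower bound on $\sqrt{\mathrm{KL}}$ is then $\varepsilon^2/17$. With any $d$, $\kappa=\eta\le1/3$ and $\rho=\eta\sqrt d$, it satisfies (E) with $K=5$, $L=0$ and $3\eta$ in place of $\eta$. The lower bound on $\sqrt{\mathrm{KL}/d}$ is then $\eta^2/17$.

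### A.8 Failure for the probability-flow ODE

The network's score estimate is $b_\theta-y/t$. The probability-flow ODE is therefore
$$\frac{d}{dt}\frac{Y_t}{\sqrt t}=\frac{b_\theta}{2\sqrt t},$$
with $Y_t/\sqrt t$ started from a standard Gaussian.

Take the toy model with $d=1$ and $\mu\ne0$. Let $v$ be proportional to $\mathbf 1_{\{t>1/4\}}-2\cdot\mathbf 1_{\{t\le1/4\}}$, normalized so that $\int v^2=1$. Training gives $\theta_r=\mu\int v$. The ODE then outputs $\mathcal N(c\mu,1)$, where
$$c=\int_0^1v\,dt\cdot\int_0^1\frac{v}{2\sqrt t}\,dt=\frac{(1/4)(-1/2)}{7/4}=-\frac1{14}.$$
Self-training on these samples gives $\theta_s=c\theta_r$. The merge (1) changes the error in the generated mean from $(1-c)\mu$ to $(1-c)(1-wc)\mu$. Hence
$$F(\theta_{\rm Neon})=(1+w/14)^2F(\theta_r)>F(\theta_r)\qquad\text{for every }w>0.$$
The score error is proportional to $|\mu|$, so it can be made arbitrarily small. ∎
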